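# How Smooth Can a Strong Adversarial Attack Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient used in adversarial training is Lipschitz continuous whenever the attack depends on the model in a Lipschitz way. Exact attacks need not have this property, but training can use inexact ones. We determine how stable an attack can be if it may lose at most $\zeta$ in loss value. Let $H$ bound the curvature of the loss in the input, and let $R$ be the Euclidean radius of the constraint. For deterministic attacks, we find the optimal Lipschitz constant exactly. It is finite if and only if $\zeta>HR^2/2$. For randomized attacks, we characterize it for every norm constraint, up to universal constants, by the Gaussian width of the constraint at resolution $\sqrt{\zeta/H}$. For the $L_2$ and $L_\infty$ constraints, $\zeta=HR^2/2$ is a sharp threshold: the constant is dimension-free above it and grows linearly in the input dimension below it. Finally, we show that EntropySGD, which smooths in the parameter space, can be smoother than any given attack of the same strength by a factor proportional to the input dimension.

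## 1 Introduction

Adversarial training alternates between attacking a model and taking a gradient step at the perturbed inputs. The optimal attack can jump when the parameters move, so the resulting gradient can be discontinuous [2]. Kanai et al. [1] observed that the gradient is Lipschitz continuous whenever the attack is. They verified this locally for non-degenerate optimal attacks. Their bounds favor the $L_2$ constraint over the $L_\infty$ constraint, and they deteriorate as the loss becomes flat in the input. Since jumps between local maxima remain possible, they turned to EntropySGD and left smoothing methods tailored to adversarial training for future work.

Their observation suggests such a method: give up a little attack strength and choose the attack to be Lipschitz. This paper asks **how small the Lipschitz constant of a nearly optimal attack can be.**

The answer depends on the ratio

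$$u=\frac{HR^2}{2\zeta},$$

where $H$ bounds the input curvature, $R$ is the Euclidean radius of the constraint, and $\zeta$ is the permitted suboptimality. For the $L_2$ and $L_\infty$ constraints in dimension $d$, we obtain the following values of the optimal constant.

| | Deterministic attacks | Randomized attacks |
|---|---|---|
| $u<1$ | exactly $\frac1H\big(\frac1{\sqrt{1-u}}-1\big)$ | at most $\frac1H\big(\frac1u\log\frac1{1-u}-1\big)$ |
| $u=1$ | $\infty$ | $O(\log(2d)\,R^2/\zeta)$ |
| fixed $u>1$ | $\infty$ | $\Theta(d\,R^2/\zeta)$ |

We first solve the deterministic case. We then treat randomized attacks under an arbitrary norm constraint and locate the threshold in the table. The lower bounds hold for attacks with unlimited computation. Finally, we show that EntropySGD avoids the factor $d$.

## 2 Preliminaries

### 2.1 Adversarial training with inexact attacks

We write $\|\cdot\|$ for the Euclidean norm and $B_2$ for its unit ball. The letters $c,C$ denote positive universal constants. The constraint $K\subset\mathbb R^d$ is a closed ball of some norm, centered at the origin, and $R=\max_{\delta\in K}\|\delta\|$. For the $L_p$ ball of radius $\varepsilon$ with $p\ge2$, we have $R=\varepsilon d^{1/2-1/p}$. Suppressing labels, the adversarial loss is

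$$L_\varepsilon(\theta)=\frac1N\sum_{n=1}^N\max_{\delta\in K}\ell(x_n+\delta,\theta),\qquad\theta\in\mathbb R^m .$$

We use the standing assumption of [1, 2].

**Assumption 1.** On each set $x_n+K$, the loss $\ell$ is $C_\theta$-Lipschitz in $\theta$. Its gradient $\nabla_\theta\ell$ is $C_{\theta\theta}$-Lipschitz in $\theta$ and $C_{\theta x}$-Lipschitz in $x$.

We call $f_{n,\theta}(\delta)=\ell(x_n+\delta,\theta)$ a *landscape*. For $H>0$, let $\mathcal F_H$ consist of the restrictions to $K$ of functions on $\mathbb R^d$ with $H$-Lipschitz gradient. Thus small $H$ means a flat loss in the input space. Let $\mathrm{Lip}(f)$ be the Lipschitz constant of $f$ on $K$, and let $W_1$ be the Euclidean 1-Wasserstein distance.

**Definition 1.** An *attack* $\mathcal A$ assigns a probability measure $\mathcal Af$ on $K$ to each $f\in\mathcal F_H$. It is *deterministic* if every $\mathcal Af$ is a point mass. It has *gap* at most $\zeta$ and *sensitivity* at most $\Lambda$ if, for all $f,f'\in\mathcal F_H$,

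$$\max_Kf-\mathbb E_{\delta\sim\mathcal Af}f(\delta)\le\zeta,\qquad W_1(\mathcal Af,\mathcal Af')\le\Lambda\,\mathrm{Lip}(f-f').$$

For $\zeta>0$, let $\Lambda^*$ be the infimum of the sensitivities of attacks with gap at most $\zeta$. Let $\Lambda^*_{\rm det}$ be the same infimum over deterministic attacks.

PGD with any number of steps and random restarts is an attack in this sense. So are Langevin sampling and exact maximization. Adversarial training with $\mathcal A$ follows the expected gradient

$$V_{\mathcal A}(\theta)=\frac1N\sum_n\mathbb E_{\delta\sim\mathcal Af_{n,\theta}}\nabla_\theta\ell(x_n+\delta,\theta).$$

### 2.2 EntropySGD

EntropySGD [6] uses the density and update direction

$$p_\theta(\theta')\propto\exp\Big(-\beta L_\varepsilon(\theta')-\frac{\beta\gamma}2\|\theta-\theta'\|^2\Big),\qquad V_{\rm En}(\theta)=\gamma\big(\theta-\mathbb E_{p_\theta}\theta'\big).$$

We consider its idealized form, in which the expectation and the inner maximization are exact.

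### 2.3 Related work

Without concavity in the input, the standard smoothness bound for $L_\varepsilon$ has an additive error [2, 3]. Strong concavity removes the error [4, 5]. Sinha et al. [4] enforce strong concavity by a quadratic penalty. The attack in Theorem 1 is theirs, restricted to $K$. Our contribution there is its exact trade-off and its optimality among all deterministic attacks. Randomized attacks are used for training in [7, 8]. Ostrovskii et al. [9] study a different small-radius condition, under which Taylor surrogates preserve stationary points.

The closest work on optimal trade-offs is by Epasto et al. [10]. For a choice among $n$ unstructured options with gap $\zeta$, they show that the best $(L_\infty,L_1)$-Lipschitz constant is $\Theta(\log n/\zeta)$. That setting has no geometry or curvature, and it has no threshold. Wasserstein distance is also used to measure the stability of graph algorithms in [11].

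Several of our tools come from earlier work. Random linear perturbations are known to stabilize non-convex maximizers [12, 13], and Lemma 4 combines this idea with the Gaussian integration by parts of [14]. The identity behind Theorem 2 is familiar from continuous-time online learning [15]. The lower bounds use Talagrand's ultrametric subsets [16, 17], Lasry–Lions regularization [18], and the leave-one-out argument of stability theory [19].

## 3 Smoothness of nearly optimal attacks

All proofs are in Appendix A. We begin by relating sensitivity to training. The first lemma is a randomized version of Lemma 1 of [1].

**Lemma 1.** *Suppose that Assumption 1 holds and that all landscapes with $\theta\in\Theta$ lie in $\mathcal F_H$. If $\mathcal A$ has sensitivity at most $\Lambda$, then $V_{\mathcal A}$ is $(C_{\theta\theta}+\Lambda C_{\theta x}^2)$-Lipschitz on $\Theta$.*

The second lemma is a converse.

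**Lemma 2.** *Let $\mathcal A$ have gap at most $\zeta$, and let $0<\Lambda<\Lambda^*$. There is a loss with $N=1$ and $m=2$, affine in $\theta$, that satisfies Assumption 1 with $C_\theta=R$, $C_{\theta\theta}=0$ and $C_{\theta x}=1$, and has the following property. On some open convex set $\Theta$, all its landscapes lie in $\mathcal F_H$ and $V_{\mathcal A}$ is not $(\Lambda/2)$-Lipschitz.*

Thus $\Lambda^*$ determines, within a factor of two, the smoothness that can be guaranteed by designing the attack. Linear landscapes already give the following baseline.

**Lemma 3.** *We have $\Lambda^*\ge R^2/(4\zeta)$.*

### 3.1 Deterministic attacks

**Theorem 1.** *For every $K$,*

$$\Lambda^*_{\rm det}=\begin{cases}\dfrac1H\Big(\dfrac1{\sqrt{1-u}}-1\Big),&u<1,\\[2mm]\infty,&u\ge1.\end{cases}$$

*For $u<1$, an optimal attack maximizes $f(\delta)-\frac12(H+1/\Lambda^*_{\rm det})\|\delta\|^2$ over $K$. For $u>1$, no deterministic attack with gap at most $\zeta$ is continuous.*

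The constraint enters only through $R$. In particular, $L_2$ and $L_\infty$ balls of the same Euclidean radius have exactly the same trade-off. As $H\to0$, the formula tends to the bound of Lemma 3.

### 3.2 Randomized attacks

#### 3.2.1 Flat losses

Randomizing only the strength of the penalty already improves on every deterministic attack.

**Theorem 2.** *Let $u<1$. Draw $t$ uniformly from $[0,R^2/(2\zeta)]$, and output the maximizer of $tf(\delta)-\frac12\|\delta\|^2$ over $K$. This attack has gap at most $\zeta$ and sensitivity at most*

$$\frac1H\Big(\frac1u\log\frac1{1-u}-1\Big).$$

The attack solves one strongly concave problem. As $u\uparrow1$, its bound diverges logarithmically, whereas $\Lambda^*_{\rm det}$ diverges as $(1-u)^{-1/2}$.

#### 3.2.2 General case

For $u\ge1$, the shape of the constraint matters. Let $G$ be a standard Gaussian vector, and let $w(S)=\mathbb E\sup_{z\in S}\langle G,z\rangle$ be the Gaussian width of $S$. Define the *width at resolution $r$* by

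$$w_r(K)=\inf\{w(\mathcal N):\ \mathcal N\subset\mathbb R^d\text{ finite},\ K\subset\mathcal N+rB_2\}.$$

It vanishes for $r\ge R$, and it is always at most $w(K)\le R\sqrt d$.

**Theorem 3.** *Let $r=\sqrt{\zeta/H}$. For every $K$, $H$ and $\zeta$,*

$$c\,\frac{R^2+w_{Cr}(K)^2}{\zeta}\ \le\ \Lambda^*\ \le\ \frac{2R^2+8\,w_{r/\sqrt2}(K)^2}{\zeta}.$$

The attack behind the upper bound chooses a region of radius about $r$ at random and then solves a concave problem centered there. The lower bound shows that the cost of this choice is unavoidable.

**Corollary 1.** *Let $K$ be an ellipsoid with semi-axes $a_1,\dots,a_d$. Then*

$$c\Big(R^2+\sum_{i:\,Ha_i^2>C\zeta}a_i^2\Big)\le\zeta\Lambda^*\le C\Big(R^2+\sum_{i:\,Ha_i^2>c\zeta}a_i^2\Big).$$

A direction contributes when the loss can bend by more than about $\zeta$ along it.

#### 3.2.3 A sharp threshold for the $L_2$ and $L_\infty$ constraints

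Theorem 3 determines the resolution only up to a constant. For the usual constraints, the dimension enters exactly where deterministic attacks fail.

**Theorem 4.** *Let $K$ be an $L_p$ ball with $2\le p\le\infty$. Let $u\ge1$ and $\kappa=1-1/u$. Then*

$$c\,\frac{\kappa^2}{\log(2/\kappa)}\,\frac{dR^2}{\zeta}\ \le\ \Lambda^*\ \le\ C\big(\kappa d+\log(2d)\big)\frac{R^2}{\zeta},$$

*where the left side is zero for $\kappa=0$.*

By Theorems 2 and 4, $\zeta\Lambda^*/R^2$ stays bounded as $d\to\infty$ for each fixed $u<1$, and it has order $d$ for each fixed $u>1$.

This complements the finding of [1] that flattening the loss can make the *exact* attack less stable. Once a gap is allowed, reducing the curvature below $2\zeta/R^2$ removes a factor of $d$ from the best smoothness guarantee.

#### 3.2.4 Limitations of the analysis

The results are worst-case over $\mathcal F_H$, and we make no empirical claim about trained networks. The attacks for $u\ge1$ may take exponential time. As for PGD, the field $V_{\mathcal A}$ need not be the gradient of a function.

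We locate the threshold exactly but do not determine the behavior of $\Lambda^*$ very close to it. The two powers of $\kappa$ in Theorem 4 differ, and we do not prove that the logarithms in Theorem 2 or at $u=1$ are necessary.

## 4 EntropySGD compared with smoothing the attack

An attack sees only the landscape at the current parameter. EntropySGD also uses landscapes at nearby parameters, so the lower bounds above do not apply to it.

**Theorem 5.** *(a) Under Assumption 1 with $C_\theta>0$, set $\gamma=\max\{2C_{\theta\theta},4C_\theta^2/\zeta\}$ and $\beta=m\gamma/C_\theta^2$. Then $V_{\rm En}(\theta)=\mathbb E_{p_\theta}\nabla L_\varepsilon(\theta')$, and $V_{\rm En}$ is $\gamma$-Lipschitz. An optimal perturbation for $\theta'\sim p_\theta$ has expected gap at most $\zeta$ at $\theta$.*

*(b) Let $K$ be an $L_p$ ball with $p\ge2$, and let $u\ge2$. For every attack $\mathcal A$ with gap at most $\zeta$, there is a two-parameter loss as in Lemma 2 on which the Lipschitz constant of $V_{\mathcal A}$ is at least $c\,dR^2/\zeta$. On the same loss, with the settings in (a), the Lipschitz constant of $V_{\rm En}$ is at most $4R^2/\zeta$.*

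Part (a) is a standard consequence of the Brascamp–Lieb inequality [20]. It makes the comparison in (b) a fair one: on that loss, both methods average the gradient over perturbations with expected gap at most $\zeta$. Their smoothness nevertheless differs by a factor of order $d$.

## 5 Conclusion

We characterized the trade-off between the strength of an attack and the smoothness of the training gradient that it produces. If the permitted gap exceeds $HR^2/2$, a quadratic penalty gives dimension-free smoothness. If it is smaller, every deterministic attack is discontinuous, and randomized $L_2$ and $L_\infty$ attacks pay a factor of the input dimension. In that regime, smoothing in the parameter space can achieve guarantees that no redesign of the attack can.

## A Proofs

We repeatedly use one elementary fact. Let $\varphi,\varphi'$ be $\mu$-strongly concave on $K$, with maximizers $z,z'$. Then $\varphi(\delta)\le\varphi(z)-\frac\mu2\|\delta-z\|^2$ on $K$, and likewise for $\varphi'$. Adding the two inequalities at $\delta=z'$ and $\delta=z$ gives

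$$\|z-z'\|\le\mathrm{Lip}(\varphi-\varphi')/\mu.\tag{1}$$

### Proof of Lemma 1

Integrating $\nabla_\theta\ell$ along the segment from $\theta'$ to $\theta$ gives $\mathrm{Lip}(f_{n,\theta}-f_{n,\theta'})\le C_{\theta x}\|\theta-\theta'\|$. Hence the two attacks can be coupled so that $\mathbb E\|\delta-\delta'\|\le\Lambda C_{\theta x}\|\theta-\theta'\|$. The two gradients differ by at most $C_{\theta\theta}\|\theta-\theta'\|+C_{\theta x}\|\delta-\delta'\|$. Take expectations and average over $n$. ∎

### Proof of Lemma 2

We claim that there are $H'<H$ and $f,f'\in\mathcal F_{H'}$ with $f(0)=f'(0)=0$ and

$$W_1(\mathcal Af,\mathcal Af')>\Lambda a,\qquad a=\mathrm{Lip}(f-f').$$

Otherwise, the limit $\lim_{s\uparrow1}\mathcal A\big(s(f-f(0))\big)$ exists in $W_1$ for every $f\in\mathcal F_H$. It defines an attack with gap at most $\zeta$ and sensitivity at most $\Lambda$, which contradicts $\Lambda<\Lambda^*$. Note that $a>0$, since $f\ne f'$.

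Put $h_1=(f'-f)/a$. By Kantorovich duality and mollification, there is a smooth 1-Lipschitz function $h_2$ with bounded Hessian such that $h_2(0)=0$ and $\int h_2\,d(\mathcal Af'-\mathcal Af)>\Lambda a$. Define

$$\ell(x_1+\delta,\theta)=f(\delta)+\big(\theta_1h_1(\delta)+\theta_2h_2(\delta)\big)/\sqrt2 .$$

Assumption 1 holds with the stated constants. The landscapes at $(0,0)$ and $(\sqrt2a,0)$ are $f$ and $f'$. Since $H'<H$, all landscapes in a convex neighborhood of the segment between these parameters lie in $\mathcal F_H$. Between its endpoints, the second coordinate of $V_{\mathcal A}$ changes by more than $\Lambda a/\sqrt2=(\Lambda/2)\sqrt2a$. ∎

### Proof of Lemma 3

Choose a unit vector $v$ with $\pm Rv\in K$, and let $f_\pm=\pm a\langle v,\cdot\rangle$ with $a=2\zeta/R$. The gap condition forces the mean of $\langle v,\delta\rangle$ to be at least $R/2$ under $\mathcal Af_+$ and at most $-R/2$ under $\mathcal Af_-$. Hence $R\le2a\Lambda$. ∎

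### Proof of Theorem 1

For $\mu>0$, put

$$Z(\mu)=\max_s\Big[\frac H2R^2+\mu Rs-\frac{H+2\mu}2s^2\Big]=\frac{R^2(H+\mu)^2}{2(H+2\mu)}.$$

The maximum is attained at $s=\mu R/(H+2\mu)\in(0,R)$. The function $Z$ increases strictly from $HR^2/2$ to $\infty$. Moreover, $Z(\mu)=\zeta$ is equivalent to $1-u=\mu^2/(H+\mu)^2$. It therefore suffices to show that the least gap at sensitivity $1/\mu$ is $Z(\mu)$.

*Upper bound.* Let $z$ maximize the $\mu$-strongly concave function $f-\frac{H+\mu}2\|\cdot\|^2$ on $K$. By (1), this attack has sensitivity at most $1/\mu$. For $\delta\in K$, write $b=\|\delta\|$ and $s=\|z\|$. Strong concavity gives

$$f(\delta)-f(z)\le\frac{H+\mu}2(b^2-s^2)-\frac\mu2(b-s)^2=\frac H2b^2+\mu bs-\frac{H+2\mu}2s^2\le\frac{b^2}{R^2}Z(\mu)\le Z(\mu).$$

*Lower bound.* Consider a deterministic attack with gap at most $\zeta$ and sensitivity at most $1/\mu$. With $v$ as in the proof of Lemma 3, let

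$$f_a(\delta)=\frac H2\langle v,\delta\rangle^2+a\langle v,\delta\rangle .$$

Let $t(a)$ be the $v$-coordinate of the attack on $f_a$. It is a $(1/\mu)$-Lipschitz function of $a$. Replacing $v$ by $-v$ if necessary, assume $t(0)\le0$. For $a\ge0$,

$$\zeta\ge\frac H2\big(R^2-t(a)^2\big)+a\big(R-t(a)\big).\tag{2}$$

Thus $t(a)\to R$ as $a\to\infty$. Each $s\in(0,R)$ therefore equals $t(a)$ for some $a$, and necessarily $a\ge\mu s$. Substituting in (2) and maximizing over $s$ gives $\zeta\ge Z(\mu)$.

If $t$ is merely continuous, it still takes every value $s\in(0,R)$. Letting $s\downarrow0$ in (2) gives $u\le1$. ∎

### Proof of Theorem 2

Let $\tau=R^2/(2\zeta)=u/H$. For $0\le t\le\tau$, the objective is $(1-Ht)$-strongly concave. Let $\delta_t$ be its maximizer and $M(t)$ its maximum. We have $M(0)=0$, and $M'(t)=f(\delta_t)$ by Danskin's theorem. Hence

$$\mathbb Ef(\delta_t)=M(\tau)/\tau\ge\max_Kf-R^2/(2\tau)=\max_Kf-\zeta .$$

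Couple the attacks on two landscapes by using the same $t$. By (1), the sensitivity is at most $\frac1\tau\int_0^\tau\frac{t}{1-Ht}\,dt$, which is the stated expression. ∎

### Proof of the upper bound in Theorem 3

**Lemma 4.** *Let $\mathcal N\subset\mathbb R^d$ be finite and let $\xi>0$. One can assign to each $\varphi:\mathcal N\to\mathbb R$ a distribution $\nu_\varphi$ on $\mathcal N$ such that*

$$\mathbb E_{\nu_\varphi}\varphi\ge\max\varphi-\xi,\qquad W_1(\nu_\varphi,\nu_{\varphi+\psi})\le\frac{w(\mathcal N)^2}{\xi}\,\mathrm{Lip}_{\mathcal N}(\psi).$$

*Proof.* We may assume $|\mathcal N|\ge2$. Put $\sigma=\xi/w(\mathcal N)$. Let $\nu_\varphi$ be the law of the almost surely unique maximizer of $\varphi(z)+\sigma\langle G,z\rangle$. Comparing it with a fixed maximizer of $\varphi$ and taking expectations proves the first claim.

For $b>0$, let $\pi_{t,G}(z)\propto\exp\big(b[\varphi(z)+t\psi(z)+\sigma\langle G,z\rangle]\big)$, and let $\bar z$ be its mean. For a 1-Lipschitz function $h$,

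$$\frac d{dt}\mathbb E_{\pi_{t,G}}h=b\,\mathrm{Cov}(h,\psi)\le b\,\mathrm{Lip}_{\mathcal N}(\psi)\operatorname{tr}\mathrm{Cov}(z)=\frac{\mathrm{Lip}_{\mathcal N}(\psi)}\sigma\operatorname{div}_G\bar z .$$

Gaussian integration by parts gives $\mathbb E\operatorname{div}_G\bar z=\mathbb E\langle G,\bar z\rangle\le w(\mathcal N)$. Integrate over $t\in[0,1]$, let $b\to\infty$, and take the supremum over $h$. ∎

Put $s=\min\{r/\sqrt2,R\}$ and $\lambda=\zeta/s^2\ge2H$. Let $\mathcal N$ be finite with $K\subset\mathcal N+sB_2$. For $z\in\mathbb R^d$, define

$$\tilde f(z)=\max_{\delta\in K}\Big[f(\delta)-\frac\lambda2\|\delta-z\|^2\Big],$$

and let $P_f(z)$ be the maximizer. The objective is $(\lambda/2)$-strongly concave, so (1) gives

$$\|P_f(z)-P_{f'}(z')\|\le\frac2\lambda\mathrm{Lip}(f-f')+2\|z-z'\|.\tag{3}$$

Since $\nabla\tilde f(z)=\lambda(P_f(z)-z)$, the function $\tilde f-\tilde f'$ is $2\,\mathrm{Lip}(f-f')$-Lipschitz on $\mathbb R^d$.

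The attack draws $z\sim\nu_{\tilde f}$ from Lemma 4 with $\xi=\zeta/2$ and outputs $P_f(z)$. We have $f(P_f(z))\ge\tilde f(z)$ and $\max_{\mathcal N}\tilde f\ge\max_Kf-\lambda s^2/2$. Hence the gap is at most $\zeta$. By (3) and Lemma 4, the sensitivity is at most

$$\frac2\lambda+2\cdot\frac{2w(\mathcal N)^2}\zeta\cdot2=\frac{2s^2+8w(\mathcal N)^2}\zeta .$$

Take the infimum over $\mathcal N$, noting that $w_s(K)=w_{r/\sqrt2}(K)$. ∎

### Proof of the lower bound in Theorem 3

We use two published results.

**Ultrametric subsets** ([16]; see [17, Section 1.1.1]). There are universal constants $D\ge1$ and $c_0>0$ such that every finite $\mathcal N\subset\mathbb R^d$ has a subset $U$ with $w(U)\ge c_0w(\mathcal N)$ that carries an ultrametric $\varrho$ satisfying $\|x-y\|\le\varrho(x,y)\le D\|x-y\|$. This is Talagrand's subset theorem combined with his majorizing measure theorem.

**Regularization** [18]. If $v:\mathbb R^d\to\mathbb R$ is bounded and 1-Lipschitz, then

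$$\psi(x)=\sup_y\inf_z\Big[v(z)+\frac{\|y-z\|^2}{4s}-\frac{\|x-y\|^2}{2s}\Big]$$

is 1-Lipschitz, has $(1/s)$-Lipschitz gradient, and satisfies $v-s\le\psi\le v$.

Let $\mathcal A$ have gap at most $\zeta$ and finite sensitivity $\Lambda$. Let $\mathcal N$ be a maximal subset of $K$ with pairwise distances at least $256Dr$. Then $w(\mathcal N)\ge w_{256Dr}(K)$. Take $U$ and $\varrho$ as above. By Lemma 3, it suffices to prove $\zeta\Lambda\ge c\,w(U)^2$. We may assume $|U|\ge2$.

*Step 1: cutoffs with disjoint transition zones.* For $j\ge0$, put $s_j=32r\cdot4^j$, and partition $U$ by the equivalence relation $\varrho(x,y)<8Ds_j$. These partitions are nested, and level $0$ consists of singletons. Distinct classes at level $j$ are at Euclidean distance at least $8s_j$.

Let $\alpha=(j,Y)$ range over the finitely many pairs in which $Y\ne U$ is a class at level $j$. Write $s_\alpha=s_j$. Regularize $v=\min\{\mathrm{dist}(\cdot,Y),4s_\alpha\}$ with $s=s_\alpha$ to obtain $\psi_\alpha$. Let $\chi$ be the nonincreasing piecewise quadratic function that equals $1$ on $(-\infty,1]$ and $0$ on $[3,\infty)$, with $|\chi'|\le1$ and $\chi'$ 1-Lipschitz. Set $\phi_\alpha=\chi(\psi_\alpha/s_\alpha)$.

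Then $\phi_\alpha=1$ within distance $s_\alpha$ of $Y$, and $\phi_\alpha=0$ at distance at least $4s_\alpha$. Its gradient has norm at most $1/s_\alpha$, is $(2/s_\alpha^2)$-Lipschitz, and vanishes outside

$$\Omega_\alpha=\{x:\ s_\alpha<\mathrm{dist}(x,Y)<4s_\alpha\}.$$

The open sets $\Omega_\alpha$ are disjoint. To see this, take distinct pairs $(i,Y')$ and $(j,Y)$ with $i\le j$. Either $Y'\subset Y$ and $4s_i\le s_j$, or $\mathrm{dist}(Y,Y')\ge8s_j$.

For a vector $g=(g_\alpha)$, put $X_g=\sum_\alpha g_\alpha s_\alpha\phi_\alpha$. By disjointness,

$$\|\nabla X_g\|\le\|g\|_\infty,\qquad\nabla X_g\text{ is }\big(2\max_\alpha|g_\alpha|/s_\alpha\big)\text{-Lipschitz}.\tag{4}$$

Let $O(g)=\max_KX_g-\min_KX_g$. A segment from $Y$ to $U\setminus Y$ lies in $K$. It contains a subsegment with interior in $\Omega_\alpha$ along which $\phi_\alpha$ falls from $1$ to $0$. All other cutoffs are constant on that subsegment. Therefore

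$$s_\alpha|g_\alpha|\le O(g)\quad\text{for all }\alpha.\tag{5}$$

*Step 2: a random landscape.* Let $g$ be standard Gaussian, and put $W=\mathbb E\max_KX_g$. For distinct $x,y\in U$, let $j$ be the highest level that separates them. Then $\|x-y\|\le32Ds_j$ and $\mathbb E(X_g(x)-X_g(y))^2\ge s_j^2$. The Sudakov–Fernique inequality gives

$$W\ge w(U)/(32D).\tag{6}$$

The seminorm $O$ has mean $2W$, so its Euclidean Lipschitz constant is at most $\sqrt{\pi/2}\cdot2W$. The Gaussian Poincaré inequality then gives $\mathbb EO^2\le16W^2$.

Put $\eta=4\zeta/W$. Obtain $\bar g$ by clipping each $g_\alpha$ to absolute value at most $256\zeta/(\eta s_\alpha)$. By (4), the gradient of $\eta X_{\bar g}$ has Lipschitz constant at most $512\zeta/s_0^2\le H$. We may therefore define $\nu_g=\mathcal A(\eta X_{\bar g})$.

By (5), no clipping occurs when $\eta O(g)\le256\zeta$. On this event, the gap condition gives $\int X_g\,d\nu_g\ge\max_KX_g-\zeta/\eta$. Off this event, the integral is at least $\max_KX_g-O(g)$. Hence

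$$\mathbb E\int X_g\,d\nu_g\ \ge\ W-\frac\zeta\eta-\frac{\eta\,\mathbb EO^2}{256\zeta}\ \ge\ \frac W2.\tag{7}$$

*Step 3: the effect of low sensitivity.* Define $\Psi_\alpha(g)=s_\alpha\int\phi_\alpha\,d\nu_g$. Clipping is 1-Lipschitz in each coordinate, so (4) gives $W_1(\nu_g,\nu_{g'})\le\Lambda\eta\|g-g'\|_\infty$. In particular, $\Psi$ is bounded and Lipschitz. For a sign vector $\omega$, the function $X_\omega$ is 1-Lipschitz. Thus, for $t>0$,

$$\langle\omega,\Psi(g+t\omega)-\Psi(g)\rangle=\int X_\omega\,d(\nu_{g+t\omega}-\nu_g)\le\Lambda\eta t .$$

Divide by $t$, let $t\downarrow0$, and average over $\omega$. This gives $\operatorname{div}\Psi\le\Lambda\eta$ almost everywhere. By Gaussian integration by parts,

$$\mathbb E\int X_g\,d\nu_g=\mathbb E\langle g,\Psi(g)\rangle=\mathbb E\operatorname{div}\Psi\le\Lambda\eta .$$

Together with (7), this yields $\zeta\Lambda\ge W^2/8$. Now apply (6). ∎

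### Proof of Corollary 1

Let $S(t)=(\sum_{a_i>t}a_i^2)^{1/2}$. By Theorem 3, it suffices to show $S(2t)/4\le w_t(K)\le S(t/2)$.

The section of $K$ spanned by the axes with $a_i>t/2$ is within distance $t/2$ of every point of $K$. Its width is at most $S(t/2)$. A $(t/2)$-net inside this section gives the upper bound.

For the lower bound, let $P$ project onto the $k$ axes with $a_i>2t$. If $K\subset\mathcal N+tB_2$, then

$$w(\mathcal N)\ge w(P\mathcal N)\ge w(PK)-t\sqrt k\ge\big(\sqrt{2/\pi}-\tfrac12\big)S(2t).\qquad∎$$

### Proof of Theorem 4

*Upper bound.* For $u\ge2$, apply Theorem 3. For $1\le u\le2$, put $\zeta_0=HR^2/2$ and $\xi=1/(4d)$, so that $\zeta=(1-\kappa)\zeta_0$.

Theorem 2 gives an attack with gap at most $(1+\xi)\zeta_0$ and sensitivity at most $\frac54\log(1+4d)/H$. The construction for Theorem 3, with a net inside $K$, gives one with gap at most $\zeta_0/4$ and sensitivity at most $80d/H$. Use the second attack with probability $\frac43(\kappa+\xi)\le1$ and the first otherwise. The mixture has gap at most $(1-\kappa)\zeta_0$. Its sensitivity is at most $C(\kappa d+\log(2d))/H$, and $1/H\le R^2/(2\zeta)$.

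*Lower bound.* Decreasing $H$ shrinks $\mathcal F_H$, so it suffices to treat $1<u\le2$. Rescale so that $H=R=1$. Then $\zeta=(1-\kappa)/2$ and $\{\pm d^{-1/2}\}^d\subset K\subset B_2$. By Lemma 3, we may assume $d\ge C\kappa^{-1}\log(2/\kappa)$ with $C$ large. Set

$$\rho^2=\frac\kappa8,\quad k=\Big\lceil\frac4{\rho^2}\Big\rceil,\quad J=\lfloor e^{d/(2k)}\rfloor,\quad q=\frac{\rho^2}k,\quad T=\Big\lfloor\frac{\log(J\rho^2)}{\log(1/q)}\Big\rfloor .$$

Then $Jq^T\ge\rho^{-2}$ and $T\ge\max\{1,c\kappa d/\log(2/\kappa)\}$.

*Step 1: spread-out directions.* We claim that there are $v_1,\dots,v_J\in\{\pm d^{-1/2}\}^d$ such that

$$\#\{i:\langle v_i,v\rangle>\rho\}<k\quad\text{for every unit vector }v.\tag{8}$$

Choose them independently and uniformly. A sum $X$ of $k$ random signs satisfies $\mathbb Ee^{X^2/(4k)}\le\sqrt2$. For a fixed set $I$ of $k$ indices, Markov's inequality therefore gives

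$$\Pr\Big(\Big\|\sum_{i\in I}v_i\Big\|>k\rho\Big)\le2^{d/2}e^{-dk\rho^2/4}<e^{-d/2}.$$

There are at most $J^k\le e^{d/2}$ such sets. Hence some choice avoids all these events, and it satisfies (8).

*Step 2: hidden peaks.* For $S\subset\{1,\dots,J\}$, let $Q_S$ be the convex hull of $0$ and the $v_i$ with $i\in S$. Define

$$h_S(\delta)=\tfrac12\|\delta\|^2-\mathrm{dist}(\delta,Q_S)^2 .$$

Its gradient is $2\Pi_{Q_S}(\delta)-\delta$, where $\Pi_{Q_S}$ is the Euclidean projection. This reflection is nonexpansive and fixes $0$. Thus $h_S\in\mathcal F_1$ and $\mathrm{Lip}(h_S)\le1$. Also $h_S(0)=0$, $h_S\le\frac12$ on $K$, and $h_S(v_i)=\frac12$ for $i\in S$.

Let $S$ contain each index independently with probability $q$. Fix $\delta\in K\setminus\{0\}$ and put $v=\delta/\|\delta\|$. By (8), with probability at least $1-kq$, the set $Q_S$ lies in the half-space $\langle\cdot,v\rangle\le\rho$. In that case,

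$$h_S(\delta)\le\tfrac12\|\delta\|^2-(\|\delta\|-\rho)_+^2\le\rho^2 .$$

Consequently,

$$\mathbb Eh_S(\delta)\le\rho^2+kq/2=\tfrac32\rho^2\quad\text{for every }\delta\in K.\tag{9}$$

*Step 3: a stable attack misses the peaks.* Let $S_1,\dots,S_T$ be independent copies of $S$, and put $f=\frac1T\sum_th_{S_t}\in\mathcal F_1$. The probability that no index lies in all the $S_t$ is $(1-q^T)^J\le e^{-1/\rho^2}\le\rho^2$. Since $f(0)=0$, it follows that

$$\mathbb E\max_Kf\ge\tfrac12(1-\rho^2).$$

Let $\mathcal A$ have gap at most $\zeta$ and sensitivity at most $\Lambda$. The landscape $f^{(t)}=f-h_{S_t}/T$ lies in $\mathcal F_1$, is independent of $S_t$, and satisfies $\mathrm{Lip}(f-f^{(t)})\le1/T$. By (9),

$$\mathbb E\int h_{S_t}\,d(\mathcal Af)\le\mathbb E\int h_{S_t}\,d(\mathcal Af^{(t)})+\frac\Lambda T\le\frac32\rho^2+\frac\Lambda T .$$

Averaging over $t$ and using the gap condition gives $\frac12(1-\kappa)\ge\frac12-2\rho^2-\Lambda/T$. Hence

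$$\Lambda\ge\frac{\kappa T}4\ge\frac{c\,\kappa^2d}{\log(2/\kappa)}.$$

Since $R^2/\zeta\le4$ in this normalization, the claim follows. ∎

### Proof of Theorem 5

(a) The loss $L_\varepsilon$ is $C_\theta$-Lipschitz, so integration by parts under $p_\theta$ gives $V_{\rm En}=\mathbb E\nabla L_\varepsilon(\theta')$. As computed in [1] for $\beta=1$, the Jacobian of $V_{\rm En}$ is $\gamma I-\beta\gamma^2\Sigma$, where $\Sigma$ is the covariance of $p_\theta$.

The function $L_\varepsilon+\frac{C_{\theta\theta}}2\|\cdot\|^2$ is an average of maxima of convex functions, and hence is convex. Thus $p_\theta$ is $(\beta\gamma/2)$-strongly log-concave. By the Brascamp–Lieb inequality [20], an $a$-strongly log-concave density has covariance at most $I/a$. Hence $0\preceq\Sigma\preceq\frac2{\beta\gamma}I$, and the Jacobian has norm at most $\gamma$.

Let $s^2=\mathbb E\|\theta'-\theta\|^2$. A second integration by parts gives

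$$\gamma s^2=\frac m\beta-\mathbb E\langle\theta'-\theta,\nabla L_\varepsilon(\theta')\rangle\le\frac{C_\theta^2}\gamma+C_\theta s .$$

Therefore $s\le2C_\theta/\gamma$. A perturbation that is optimal at $\theta'$ has gap at most $2C_\theta\|\theta'-\theta\|$ at $\theta$. Its expected gap is thus at most $4C_\theta^2/\gamma\le\zeta$.

(b) Theorem 4 gives $\Lambda^*\ge c\,dR^2/\zeta$. Apply Lemma 2 with $\Lambda=\Lambda^*/2$. The resulting loss has $C_\theta=R$ and $C_{\theta\theta}=0$, so part (a) applies with $\gamma=4R^2/\zeta$. ∎
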